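# Approximate output behavior equivalence in the peak norm is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two linear systems of order $n$ driven by unknown faults have the same output trajectories as soon as they have the same trajectories of length $n+1$. We ask how much of this finite test survives when trajectories need only match up to a tolerance, measured by the gap in the peak norm. For stable systems, we show that the gap is at most $1+O(1/s)$ times the gap on the times $0,\dots,s$, with a system-dependent constant, and that this rate is attained. Then we prove that the factor cannot be removed. For every rational tolerance in $(0,1)$, it is undecidable whether the gap is within the tolerance, so no computable window suffices. This holds at a fixed, very large order, for minimal systems with one fault, two outputs, finite impulse responses, no zeros, and common matrices $A$ and $C$.

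## I. INTRODUCTION

A fault model identified from noisy data will rarely reproduce the true system exactly. To validate it, or to decide whether two candidate models can be told apart, one must compare their outputs up to a tolerance. Since the fault is not measured, each model may use its own fault signal to imitate the other. We study this comparison for linear time-invariant (LTI) residual systems

$$
\begin{aligned}
\xi(k+1)&=A\xi(k)+Fv(k),\\
r(k)&=C\xi(k)+Gv(k),
\end{aligned}\tag{1}
$$

where the state $\xi$ and the fault $v$ are unknown and the residual $r$ is observed. Errors are measured in the peak norm, as is natural for sensors with hard error bounds.

A standard distance between sets of trajectories is the gap [3]. In the energy norm, its computation reduces to $\mathcal H_\infty$ optimization [4], and versions for other signal norms appear in [5]. For behaviors [2] on a finite horizon, Euclidean distances based on principal angles are studied in [6], [7]. In verification, the corresponding notion is the language metric, which is usually bounded through approximate simulation [8].

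Several hardness results are related to our question. On a finite horizon, comparing output sets under bounded inputs is a zonotope containment problem, which is co-NP-complete in general [9]. LTI reachability is undecidable when the input set is a finite union of affine subspaces. For convex polytopes, the same work [10] shows that it is as hard as the Positivity Problem. The joint spectral radius [11] and the total variation distance of hidden Markov models [12] can be approximated, yet cannot be compared with a threshold by any algorithm. We establish the same pattern for the gap. The undecidability results in [10]–[12] concern models with discrete choices, whereas (1) has neither switching nor constraints.

The closest work is that of Gleizer [1], who introduces output behavior equivalence to describe which fault matrices can be identified. By [1, Thm. 1], two systems of order $n$ are equivalent if their behaviors agree on $n+1$ samples. That theorem underlies the identification method of [1], whose robustness to noise is left for further research. We determine how far the theorem extends to a positive tolerance. Our contributions are as follows. (i) For stable systems, the gap is at most $1+O(1/s)$ times its value on a window of $s+1$ samples, and a first-order example attains this rate. (ii) Given rational polynomials $f,g$ of degree below $10^{14}$, it is undecidable whether the $\ell_1$ norms of coefficients satisfy $\|f\mu\|\le\|\mu\|+\|g\mu\|$ for every real polynomial $\mu$. (iii) Consequently, equivalence up to any fixed rational tolerance in $(0,1)$ is undecidable and admits no computable window. This holds for finite impulse response (FIR) systems with one fault and two outputs, at every fixed order $n\ge10^{14}$. We also obtain undecidability for the peak-norm language distance and graph gap of scalar FIR filters. We know of no earlier undecidability result for these distances between FIR systems.

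## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Mathematical notation

Signals are defined on $\mathbb N_0=\{0,1,\dots\}$ unless stated otherwise, and $\mathfrak q$ is the forward shift. The peak norm $\|\cdot\|_\infty$ of a vector or signal is the supremum of the absolute values of its entries. For a matrix it is the induced norm.

A finitely supported sequence $\mu:\mathbb Z\to\mathbb R$ is identified with the Laurent polynomial $\sum_k\mu(k)z^k$. Thus products are convolutions and $z$ is the unit delay. A norm without subscript is the $\ell_1$ norm, $\|\mu\|=\sum_k|\mu(k)|$, summed over components for tuples and vectors. Note that $\|z\mu\|=\|\mu\|$ and $\|f\mu\|\le\|f\|\|\mu\|$.

For an integer $m\ge1$, put $\mu^{\uparrow m}=\sum_k\mu(k)z^{mk}$. The *phases* of $\mu$ modulo $m$ are the sequences $\mu^{[\rho]}(k)=\mu(mk+\rho)$, $0\le\rho<m$.

### B. System model and problem statement

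We consider systems (1) of order $n$ in which $A$ is Schur. The *output behavior* $\mathcal B$ consists of the signals $r$ produced by some initial state and some fault. Its restriction to the times $0,\dots,s$ is $\mathcal B|_0^s$.

Let $[\,X(\mathfrak q)\ \ N(\mathfrak q)\,]$ be a minimal polynomial basis of the left null space of

$$
H(\mathfrak q)=\begin{bmatrix}A-\mathfrak qI&F\\ C&G\end{bmatrix},
$$

partitioned like the rows of $H$. We use three standard facts. First, $\mathcal B=\{r\mid N(\mathfrak q)r=0\}$ [2], [1, Eq. (8)]. Second, the basis has full row rank at every complex point [13]. Third, its degree is at most $n$, since its row degrees are the left Kronecker indices of $H$, whose sum is at most the rank of the coefficient of $\mathfrak q$ [14, Ch. XII].

For subspaces $\mathcal U,\mathcal V$ of a common signal space, the *directed gap* from $\mathcal U$ to $\mathcal V$ is

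$$
\sup_{r\in\mathcal U,\ \|r\|_\infty\le1}\ \ \inf_{r'\in\mathcal V}\|r-r'\|_\infty ,
$$

and $\operatorname{gap}(\mathcal U,\mathcal V)$ is the larger of the two directed gaps. For two systems with the same number of outputs, we write

$$
\gamma=\operatorname{gap}(\mathcal B,\mathcal B'),\qquad \gamma_s=\operatorname{gap}(\mathcal B|_0^s,\mathcal B'|_0^s).
$$

**Definition 1 (Approximate output behavior equivalence).** Two systems are *$\varepsilon$-equivalent* if $\gamma\le\varepsilon$.

All pairs are $1$-equivalent. At the other end, $0$-equivalence is the equivalence of [1]. Indeed, switching off the fault after time $s$ extends any element of $\mathcal B|_0^s$ to a bounded trajectory. Hence $\gamma=0$ forces all restrictions to agree, and the kernel representations give $\mathcal B=\mathcal B'$. In this notation, [1, Thm. 1] says that $\gamma_n=0$ implies $\gamma=0$.

**Problem statement.** We want to know how well $\gamma_s$ bounds $\gamma$. In particular, for $0<\varepsilon<1$, we ask whether a window $s$ can be computed from the system matrices so that $\gamma_s\le\varepsilon$ guarantees $\varepsilon$-equivalence.

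## III. FINITE-WINDOW BOUNDS ON THE GAP

Approximations on overlapping windows need not agree with each other. Averaging them, however, leaves only a small defect.

**Theorem 1.** *For two systems (1) of order $n$ with Schur state matrices, there is a constant $\kappa$, depending on the systems, such that*

$$
\gamma\le\Big(1+\frac{\kappa}{s+1}\Big)\gamma_s\qquad\text{for all }s\ge n.\tag{2}
$$

*Proof.* By symmetry, it suffices to bound the directed gap from $\mathcal B'$ to $\mathcal B$. This is zero if $\mathcal B$ contains all signals. Otherwise, write $N(\mathfrak q)=\sum_{i=0}^nN_i\mathfrak q^i$.

Suppose that $|\lambda|=1$ and $w^{\mathrm T}N(\lambda)=0$. Then $w^{\mathrm T}X(\lambda)(A-\lambda I)=0$, so $w^{\mathrm T}X(\lambda)=0$, and hence $w=0$. The right inverse $N(1/\lambda)^{\mathrm T}[N(\lambda)N(1/\lambda)^{\mathrm T}]^{-1}$ therefore has no poles on the unit circle, and its two-sided impulse response is summable. Consequently, there is $\chi$ such that every bounded signal $y$ equals $N(\mathfrak q)d$ for some $d$ with $\|d\|_\infty\le\chi\|y\|_\infty$.

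Take $r\in\mathcal B'$ with $\|r\|_\infty\le1$. By shift invariance, for each $j\ge0$ there is a signal $d_j$ on $[j,j+s]$ with $\|d_j\|_\infty\le\gamma_s$ and

$$
(N(\mathfrak q)d_j)(k)=(N(\mathfrak q)r)(k),\qquad j\le k\le j+s-n.\tag{3}
$$

Put $d_j=d_0$ for $j<0$, and define

$$
\bar d(k)=\frac1{s+1}\sum_{j=k-s}^{k}d_j(k),\qquad k\ge0 .
$$

Fix $k\ge0$. The $s+1-n$ signals $d_j$ with $k+n-s\le j\le k$ are defined on $[k,k+n]$ and satisfy the equality in (3) at time $k$. So does their average $\tilde d$. For $0\le i\le n$, the average defining $\bar d(k+i)$ contains these signals and $n$ others. Hence

$$
\|\bar d(k+i)-\tilde d(k+i)\|_\infty\le\frac{2n\gamma_s}{s+1}.
$$

It follows that $y=N(\mathfrak q)(r-\bar d)$ has peak at most $2n\gamma_s\sum_i\|N_i\|_\infty/(s+1)$. Choose $d$ for this $y$ as above. Then $r-\bar d-d\in\mathcal B$, which gives the bound with $\kappa=2n\chi\sum_i\|N_i\|_\infty$. ∎

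Our lower bounds use a simple family. For a polynomial $a$ of degree exactly $n\ge1$ with $\|a\|\le1$, let $\Sigma_a$ be the system

$$
A=\begin{bmatrix}0&I_{n-1}\\0&0\end{bmatrix},\quad
F=\begin{bmatrix}a(1)\\ \vdots\\ a(n)\end{bmatrix},\quad
C=\begin{bmatrix}0&0&\cdots&0\\1&0&\cdots&0\end{bmatrix},\quad
G=\begin{bmatrix}1\\ a(0)\end{bmatrix}.
$$

Call this family $\mathcal F_n$. Its members share the observable pair $(A,C)$, and they are controllable because $a(n)\neq0$. Since $r_1=v$, they are left invertible and have no finite or infinite zeros. The initial state makes $r_2(0),\dots,r_2(n-1)$ free, so the behavior $\mathcal B_a$ is defined by

$$
r_2(k)=\sum_{i=0}^na(i)\,r_1(k-i),\qquad k\ge n.\tag{4}
$$

**Lemma 1.** *For $\Sigma_a,\Sigma_{a'}\in\mathcal F_n$ and $s\ge n$,*

$$
\gamma_s=\max_{\mu}\frac{\|(a-a')\mu\|}{\|\mu\|+\min\{\|a\mu\|,\|a'\mu\|\}},\tag{5}
$$

*where $\mu$ ranges over the nonzero polynomials of degree at most $s-n$. Moreover,*

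$$
\gamma_s\le\gamma\le\Big(1+\frac{4n}{s+1}\Big)\gamma_s .\tag{6}
$$

*In particular, $\gamma$ is the supremum of the ratio in (5) over all nonzero Laurent polynomials.*

*Proof.* By (4), the linear functionals vanishing on $\mathcal B_{a'}|_0^s$ are

$$
\ell_\mu(r)=\sum_j\mu(j)\,r_2(s-j)-\sum_j(a'\mu)(j)\,r_1(s-j),\qquad \deg\mu\le s-n .
$$

The dual norm of $\ell_\mu$ is $\|\mu\|+\|a'\mu\|$. By duality, the distance from $r$ to $\mathcal B_{a'}|_0^s$ is the maximum of $\ell_\mu(r)/(\|\mu\|+\|a'\mu\|)$.

On $\mathcal B_a|_0^s$ we have $\ell_\mu(r)=\sum_j((a-a')\mu)(j)\,r_1(s-j)$. Since $\|a\|\le1$, every $r_1$ of peak at most one occurs in the unit ball of $\mathcal B_a|_0^s$. The maximum of $\ell_\mu$ on that ball is thus $\|(a-a')\mu\|$. Combining the two directions gives (5).

Setting $r_1=0$ after time $s$ extends each element of that ball to the unit ball of $\mathcal B_a$, and likewise for $a'$. Hence $\gamma_s\le\gamma$. The proof of Theorem 1 applies to the kernel representation (4) with $\chi=1$ and $\sum_i\|N_i\|_\infty\le2$, which completes (6). The last claim follows because the ratio is unchanged when $\mu$ is shifted. ∎

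**Remark 1 (Computing the gap approximately).** For rational matrices, $\gamma_s$ can be computed exactly by solving a linear program at each vertex of the two unit balls. By (6), $\gamma$ can therefore be computed to any prescribed accuracy for rational pairs in $\mathcal F_n$.

## IV. UNDECIDABILITY OF APPROXIMATE EQUIVALENCE

We reduce from the *zero product problem*. An instance consists of $M_1,\dots,M_5\in\mathbb Z^{4\times4}$ and $b,c\in\mathbb Z^4$. A *solution of length* $L\ge0$ is a sequence $i_1,\dots,i_L$ such that

$$
c^{\mathrm T}M_{i_L}\cdots M_{i_1}b=0 .
$$

Solvability is undecidable (Lemma 5 in the Appendix). We first express unsolvability as an $\ell_1$ inequality in several sequences. Then we compress it into an inequality with one sequence and two filters, which fits (5).

### A. Matrix products as $\ell_1$ inequalities

**Definition 2 ($\ell_1$-form).** An *$\ell_1$-form in $p$ variables* is a function

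$$
\Phi(\mu)=\sum_j\|g_j\mu\|-\sum_j\|f_j\mu\|
$$

of a column $\mu$ of $p$ real Laurent polynomials, with finitely many *filters* $f_j,g_j\in\mathbb Q[z]^{1\times p}$. We write $\Phi\ge0$ if it is nonnegative everywhere. It *vanishes on the axes* if $\Phi(\mu)=0$ whenever at most one component of $\mu$ is nonzero.

Discrete choices enter through the *overlap* of two sequences,

$$
\omega(\alpha,\beta):=\sum_k\min\{|\alpha(k)|,|\beta(k)|\}
=\|\alpha\|+\|\beta\|-\tfrac12\|\alpha+\beta\|-\tfrac12\|\alpha-\beta\|.\tag{7}
$$

It is zero exactly when, at each time, at least one of the two sequences is zero.

For a given instance, let $R=\max_i\|M_i\|_\infty$ and $K=R+\|c\|+3$.

**Lemma 2.** *From an instance one can construct an $\ell_1$-form $\Phi$ in $14$ variables that vanishes on the axes, has $88$ filters of each sign, all of degree at most one, and satisfies the following.*

*(i) If there is a solution of length $L$, then $\Phi(\mu)=-1$ for some $\mu$ with*

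$$
\|\mu\|\le W:=14(L+1)K^{2L+3}(1+\|b\|_\infty).
$$

*(ii) If there is no solution, then $\Phi\ge0$.*

*Proof.* The variables are a register $x$ with four components, selectors $u_0,\dots,u_5$, clocks $t,t'$, and markers $e,e'$. A *clause* is a pair $(\alpha,\beta)$ taken from one row of the table below, with vector expressions split into their components.

| Row | $\alpha$ | Choices of $\beta$ |
|---|---|---|
| Select | $t$ | $t'-\frac16\sum_{i=0}^5u_i$ |
| Start | $u_0$ | $x-Ktb$ |
| Step | $u_i$, $1\le i\le5$ | $x-zM_ix$; $\ zt-Kt$; $\ zt'-Kt$; $\ ze$ |
| End | $e$ | $t-Ke'$; $\ t'-Ke'$; $\ c^{\mathrm T}x$ |

There are $1+4+35+3=43$ clauses. Define

$$
\Phi=\sum_{\text{clauses}}\omega(\alpha,\beta)-\omega(e,e').
$$

By (7), each of the 44 overlaps contributes two filters of each sign. The two arguments of each overlap share no variable, so $\Phi$ vanishes on the axes.

For (i), put $i_0=0$, $e(L)=e'(L)=1$, and, for $0\le j\le L$,

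$$
t(j)=t'(j)=K^{L+1-j},\qquad u_{i_j}(j)=6t(j),\qquad x(j)=K^{L+2}M_{i_j}\cdots M_{i_1}b .
$$

Set all other samples to zero. In each clause, $\beta$ vanishes wherever $\alpha$ does not, so $\Phi=-1$. At most $14(L+1)$ samples are nonzero, and each is bounded by $K^{2L+3}(1+\|b\|_\infty)$.

For (ii), we use the level-set formula

$$
\omega(\alpha,\beta)=\int_0^\infty\#\{k:\ |\alpha(k)|>\tau,\ |\beta(k)|>\tau\}\,\mathrm d\tau .
$$

It suffices to show that the resulting integrand of $\Phi$ is nonnegative for all $\mu$ and $\tau>0$. By scaling $\mu$, we may take $\tau=1$. Call a time $k$

- *marked* if $|e(k)|>1$ and $|e'(k)|>1$;
- *clean* if $|\alpha(k)|>1$ implies $|\beta(k)|\le1$ for every clause;
- *live* if $|t(k)|>2$ and $|t'(k)|>2$.

Let $k$ be marked, and let $k^-$ be the preceding marked time, or $-\infty$ if there is none. We claim that $(k^-,k]$ contains a time that is not clean. These intervals are disjoint, so the claim gives at least as many violated clauses as marked times, which proves (ii).

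Suppose that every time in $(k^-,k]$ is clean. By the End clauses, $k$ is live and $|c^{\mathrm T}x(k)|\le1$. We now move backward from $k$.

At a live time $j\in(k^-,k]$, the Select clause gives $|\frac16\sum_iu_i(j)|>1$. Hence $|u_{i_j}(j)|>1$ for some index $i_j$. If $i_j=0$, we stop. Otherwise, the Step clauses give $|e(j-1)|\le1$ and

$$
\begin{aligned}
\|x(j)-M_{i_j}x(j-1)\|_\infty&\le1,\\
\min\{|t(j-1)|,|t'(j-1)|\}&\ge K|t(j)|-1\ge(K-1)|t(j)| .
\end{aligned}\tag{8}
$$

Thus $j-1$ is live and not marked. In particular, it lies in $(k^-,k]$, and we continue from there.

Since $t$ has finite support, we stop at some time $j_0=k-L$, where $|t(j_0)|>2(K-1)^L$. The Start clauses give $\|x(j_0)-Kt(j_0)b\|_\infty\le1$. With $M=M_{i_k}\cdots M_{i_{j_0+1}}$, iterating (8) yields

$$
\|x(k)-Kt(j_0)Mb\|_\infty\le\sum_{l=0}^LR^l\le(R+1)^L\le(K-1)^L .
$$

Together with $|c^{\mathrm T}x(k)|\le1$, this gives

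$$
2K(K-1)^L\,|c^{\mathrm T}Mb|\le1+\|c\|(K-1)^L<2K(K-1)^L .
$$

The integer $c^{\mathrm T}Mb$ is therefore zero, contradicting unsolvability. ∎

### B. Reduction to two scalar filters

We say that a form $\Psi$ *represents* a form $\Phi$ if two conditions hold:

- $\Phi\ge0$ implies $\Psi\ge0$;
- for every $\mu$ there is $\nu$ with $\|\nu\|=\|\mu\|$ and $\Psi(\nu)=\Phi(\mu)$.

This relation is transitive and preserves properties (i) and (ii) of Lemma 2.

Our tool is the classical polyphase decomposition [15]. Let $\Phi^{\uparrow m}$ be obtained from $\Phi$ by replacing each filter $h$ with $h^{\uparrow m}$. Such a filter acts separately on each phase, so

$$
\Phi^{\uparrow m}(\mu)=\sum_{\rho=0}^{m-1}\Phi(\mu^{[\rho]}).\tag{9}
$$

The first step interleaves the variables. We use offsets with distinct differences, that is, a Sidon set, so that all cross terms fall on the axes.

**Lemma 3.** *Let $\Phi$ be an $\ell_1$-form in $p$ variables that vanishes on the axes. Put $Q=2^{p+1}$ and $\theta_i=2^i$. Then the form in one variable*

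$$
\Psi(\nu)=\Phi^{\uparrow Q}(z^{\theta_1}\nu,\dots,z^{\theta_p}\nu)
$$

*represents $\Phi$, and $\Psi(1)=0$.*

*Proof.* By (9), $\Phi\ge0$ implies $\Psi\ge0$. Given $\mu$, take $\nu=\sum_jz^{-\theta_j}\mu_j^{\uparrow Q}$. Its summands have disjoint supports, so $\|\nu\|=\|\mu\|$. The $i$th argument of $\Phi^{\uparrow Q}$ is

$$
\mu_i^{\uparrow Q}+\sum_{j\ne i}z^{\theta_i-\theta_j}\mu_j^{\uparrow Q}.
$$

The integers $2^i-2^j$, $i\neq j$, are distinct, nonzero, and smaller than $Q/2$ in absolute value. They are therefore distinct and nonzero modulo $Q$. Phase $0$ of the tuple of arguments is thus $\mu$, and every other phase has at most one nonzero component. By (9), $\Psi(\nu)=\Phi(\mu)$.

For $\nu=1$, every phase has at most one nonzero component, so $\Psi(1)=0$. ∎

The second step interleaves the positive filters. Contributions from different phases may then cancel, but overlaps bound the loss.

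**Lemma 4.** *Let $g_0,\dots,g_{m-1}$ be polynomials, $h=\sum_jz^jg_j^{\uparrow m}$, and $D\ge\deg h$. Define*

$$
P(\mu)=\sum_{1\le l\le D,\ m\nmid l}\omega(\mu,z^l\mu).
$$

*Then every Laurent polynomial $\mu$ satisfies*

$$
\sum_j\|g_j^{\uparrow m}\mu\|\le\|h\mu\|+4\|h\|P(\mu),\tag{10}
$$

*with equality if $\mu$ is supported on multiples of $m$.*

*Proof.* Write $\mu=\sum_\rho\mu_\rho$, where $\mu_\rho$ is supported on the residue class $\rho$ modulo $m$. For fixed $\rho$, the sequences $z^jg_j^{\uparrow m}\mu_\rho$ have disjoint supports. Hence the left side of (10) equals $\sum_\rho\|h\mu_\rho\|$. This proves the equality case, in which $P(\mu)=0$.

Let $S$ be the set of times $i$ such that $|\mu(i)|\le|\mu(i')|$ for some $i'$ with $|i-i'|\le D$ and $i'\not\equiv i\pmod m$. Each such pair $\{i,i'\}$ contributes $|\mu(i)|$ to $P(\mu)$ and serves at most two elements of $S$. Thus $\sum_{i\in S}|\mu(i)|\le2P(\mu)$.

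Fix $k$, and let $\rho^*$ be the residue of a time that maximizes $|\mu|$ on $[k-D,k]$. Every time in this interval with a different residue belongs to $S$. Therefore

$$
\begin{aligned}
\sum_\rho|(h\mu_\rho)(k)|&\le|(h\mu)(k)|+2\sum_{\rho\ne\rho^*}|(h\mu_\rho)(k)|\\
&\le|(h\mu)(k)|+2\sum_{i\in S}|h(k-i)|\,|\mu(i)| .
\end{aligned}
$$

Summing over $k$ gives (10). ∎

The correction $P$ is useful because its only positive terms are multiples of $\|\mu\|$. Indeed, by (7),

$$
\omega(\mu,z^l\mu)=2\|\mu\|-\tfrac12\|(1+z^l)\mu\|-\tfrac12\|(1-z^l)\mu\|.\tag{11}
$$

The negative filters can then be interleaved without correction, since cancellation among them only increases the form.

**Proposition 1.** *Given an instance and a rational $\eta>0$, one can compute a rational $\Lambda>0$ and $f,g\in\mathbb Q[z]$ of degree below $10^{14}$ such that*

$$
0<\|g\|\le\eta,\qquad\|f\|=1+\|g\|,
$$

*and $\Lambda(\|\mu\|+\|g\mu\|-\|f\mu\|)$ represents the form of Lemma 2. The computation uses a bounded number of rational operations and comparisons. In particular, the statement*

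$$
\|f\mu\|\le\|\mu\|+\|g\mu\|\quad\text{for all real polynomials }\mu\tag{12}
$$

*holds exactly when the instance has no solution, and is therefore undecidable.*

*Proof.* Lemmas 2 and 3 give a representing form in one variable,

$$
\Psi(\mu)=\sum_{j=0}^{m-1}\|g_j\mu\|-\sum_{j=0}^{m-1}\|f_j\mu\|,\qquad m=88,
$$

with degrees at most $2^{15}+2^{14}$. Take $h$ and $P$ from Lemma 4 with $D=5\cdot10^6$, which bounds the degrees of $h$ and of all $f_j^{\uparrow m}$. The positive term $\|t\|$ of $\Phi$ ensures that $h\ne0$. Put

$$
\Psi_1(\mu)=\|h\mu\|+4\|h\|P(\mu)-\sum_j\|f_j^{\uparrow m}\mu\| .
$$

By Lemma 4, $\Psi_1\ge\Psi^{\uparrow m}$ and $\Psi_1(\mu^{\uparrow m})=\Psi(\mu)$. Hence, by (9), $\Psi_1$ represents $\Psi$.

Expand $P$ using (11). The resulting multiples of $\|\mu\|$ add up to $\Lambda_0\|\mu\|$, with $\Lambda_0\le8D\|h\|$. Let $\Lambda=(8D+1/\eta)\|h\|$, and write $\Lambda_0\|\mu\|=\Lambda\|\mu\|-\|(\Lambda-\Lambda_0)\mu\|$. This gives

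$$
\Psi_1(\mu)=\Lambda\|\mu\|+\|h\mu\|-\sum_{j=0}^{m'-1}\|\tilde f_j\mu\|,
$$

with $m'\le2D+89$ and $\deg\tilde f_j\le D$. Finally, set

$$
f=\frac1\Lambda\sum_{j=0}^{m'-1}z^j\tilde f_j^{\uparrow m'},\qquad g=\frac1\Lambda h^{\uparrow m'},
$$

and $\Psi_2(\mu)=\Lambda(\|\mu\|+\|g\mu\|-\|f\mu\|)$. The triangle inequality gives $\Psi_2\ge\Psi_1^{\uparrow m'}$, and disjointness of supports gives $\Psi_2(\mu^{\uparrow m'})=\Psi_1(\mu)$. Hence $\Psi_2$ represents $\Psi_1$.

The degrees of $f$ and $g$ are below $m'(D+1)<10^{14}$, and $0<\|g\|=\|h\|/\Lambda\le\eta$. Moreover, $\Psi_2(1)=\Psi_1(1)=\Psi(1)=0$, which means that $\|f\|=1+\|g\|$. The numbers of filters and the degree bounds do not depend on the instance, so the number of operations is bounded. By shift invariance, it makes no difference whether (12) is tested on polynomials or on Laurent polynomials. ∎

### C. Consequences for output behaviors

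We can now answer the question of Section II.

**Theorem 2.** *Fix an order $n\ge10^{14}$ and a rational $\varepsilon\in(0,1)$. For pairs of systems in $\mathcal F_n$ with rational entries, the following statements hold.*

*(i) It is undecidable whether a pair is $\varepsilon$-equivalent, even among pairs with $\gamma_n=\varepsilon$.*

*(ii) No computable function assigns to every pair a window $s\ge n$ such that $\gamma_s\le\varepsilon$ implies $\gamma\le\varepsilon$.*

*(iii) The set of $\varepsilon$-equivalent pairs is not recursively enumerable.*

*(iv) Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\gamma$ within $2^{-l}$ in time polynomial in $l$ and the bit length of the entries.*

*Proof.* Apply Proposition 1 with $\eta=\frac12\min\{\varepsilon,1-\varepsilon\}$. Multiply $g$ by a power of $z$ so that its degree is $n$, which does not change $\|g\mu\|$. Set

$$
a=g+\varepsilon f,\qquad a'=g .
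$$

Both have degree $n$ and norm at most $\eta+\varepsilon(1+\eta)\le1$. Hence $\Sigma_a,\Sigma_{a'}\in\mathcal F_n$. Since $f=a-g+(1-\varepsilon)f$, every $\mu$ satisfies

$$
\|f\mu\|\le\|a\mu\|+\big(\eta+(1-\varepsilon)(1+\eta)\big)\|\mu\|\le\|a\mu\|+\|\mu\| .\tag{13}
$$

By Lemma 1,

$$
\gamma=\varepsilon\,\sup_{\mu\neq0}\frac{\|f\mu\|}{\|\mu\|+\min\{\|a\mu\|,\|g\mu\|\}} .\tag{14}
$$

In view of (13), $\gamma\le\varepsilon$ is equivalent to (12), and thus to unsolvability of the instance. At $\mu=1$, the ratio in (14) equals one, by (13) and $\|f\|=1+\|g\|$. Hence $\gamma_n=\varepsilon$, and (i) follows.

A function as in (ii) would decide $\varepsilon$-equivalence, because $\gamma_s$ is computable and $\gamma_s\le\gamma$.

By (6), $\gamma>\varepsilon$ holds exactly when $\gamma_s>\varepsilon$ for some $s\ge n$. The pairs that are not $\varepsilon$-equivalent are therefore recursively enumerable. If their complement were too, the problem would be decidable. This proves (iii).

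For (iv), use the instances of Lemma 5(ii). An unsolvable instance gives $\gamma=\varepsilon$. A solvable one gives $\mu$ with $\|\mu\|\le W$ and $\|f\mu\|=\|\mu\|+\|g\mu\|+1/\Lambda$. By (14),

$$
\gamma\ge\varepsilon+\frac{\varepsilon}{2\Lambda W}.
$$

For these instances, $L$ is polynomially bounded, and hence so is $\log(\Lambda W)$. The pair is constructed in polynomial time, and polynomially many bits of $\gamma$ decide solvability. ∎

**Remark 2 (Role of the unknown fault).** If both systems start at rest and receive the same fault of peak at most one, their largest output mismatch is the finite sum $\|a-a'\|$. The difficulty comes from letting each system choose its own fault, which is the defining feature of output behavior equivalence.

**Remark 3 (Certificates).** By (iii), every sound method that certifies $\varepsilon$-equivalence through finite, algorithmically checkable certificates must miss some $\varepsilon$-equivalent pair.

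Two outputs and one fault are the smallest dimensions in the setting of [1], which requires more outputs than faults. If faults are bounded, one output is enough. For a polynomial $f$, let $\mathcal Y_f$ be the set of signals $y(k)=\sum_if(i)v(k-i)$, $k\ge0$, with $v:\mathbb Z\to[-1,1]$. The peak-norm Hausdorff distance between such sets is a language distance in the sense of [8].

**Corollary 1 (Bounded faults).** *Fix a rational $\varepsilon>0$. For $f,g\in\mathbb Q[z]$ of degree below $10^{14}$, it is undecidable whether $\mathcal Y_f$ and $\mathcal Y_g$ have peak-norm Hausdorff distance at most $\varepsilon$.*

*Proof.* These sets and the unit ball $\mathcal Y_1$ are convex and compact in the topology of pointwise convergence. The continuous linear functionals are the finite sums $\sum_{j=0}^s\mu(j)y(s-j)$, and the maximum of such a sum on $\mathcal Y_f$ is $\|f\mu\|$. By separation, the distance is at most $\varepsilon$ exactly when $\big|\|f\mu\|-\|g\mu\|\big|\le\varepsilon\|\mu\|$ for all $\mu$. Apply this to $\varepsilon f$ and $\varepsilon g$, with $f,g$ from Proposition 1 and $\eta=1$. One of the two inequalities follows from $\|g\|\le1$, and the other is (12). ∎

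The unknown initial state is not needed either. Let $\mathcal G_a$ be the graph of the filter $a$ started at rest, that is, the set of pairs $(v,y)$ with $y(k)=\sum_{i=0}^ka(i)v(k-i)$ for all $k\ge0$.

**Corollary 2 (Gap between graphs).** *Fix a rational $\varepsilon\in(0,1)$. For $a,a'\in\mathbb Q[z]$ of degree below $2\cdot10^{14}$, it is undecidable whether $\operatorname{gap}(\mathcal G_a,\mathcal G_{a'})\le\varepsilon$.*

*Proof.* Take $f,g$ from Proposition 1 with $\eta=\frac12\min\{\varepsilon,1-\varepsilon\}$. Put $\delta=\deg g$, $a=g+\varepsilon z^\delta f$, and $a'=g$. Write $\|\nu\|_{[s]}=\sum_{k\le s}|\nu(k)|$. The proof of Lemma 1, now with constraints at all times $0,\dots,s$, shows that the restricted graphs have gap at most $\varepsilon$ exactly when

$$
\|z^\delta f\mu\|_{[s]}\le\|\mu\|+\min\{\|a\mu\|_{[s]},\|g\mu\|_{[s]}\}\tag{15}
$$

for all polynomials $\mu$ of degree at most $s$. The full gap is at most $\varepsilon$ exactly when this holds for every $s$. Indeed, the unit balls extend as in Lemma 1, and approximating trajectories on growing windows have a pointwise convergent subsequence.

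Taking $s$ large in (15) gives (12). Conversely, assume (12). The bound involving $a$ follows as in (13). For the bound involving $g$, split $\mu=\mu_1+\mu_2$, where $\mu_1$ collects the terms of degree at most $s-\delta$. Since $\deg(g\mu_1)\le s$ and $\|g\|\le1$,

$$
\|z^\delta f\mu\|_{[s]}\le\|f\mu_1\|\le\|\mu_1\|+\|g\mu_1\|\le\|\mu_1\|+\|g\mu\|_{[s]}+\|\mu_2\| .
$$

This gives (15). ∎

## V. NUMERICAL EXAMPLE

The rate in Theorem 1 is attained at order one. Consider the systems in $\mathcal F_1$ with $a=(3-z)/4$ and $a'=(1-z)/4$, that is,

$$
A=0,\quad F=F'=-\tfrac14,\quad C=\begin{bmatrix}0\\1\end{bmatrix},\quad
G=\begin{bmatrix}1\\3/4\end{bmatrix},\quad G'=\begin{bmatrix}1\\1/4\end{bmatrix}.
$$

We evaluate (5) exactly. Its numerator is $\|\mu\|/2$. Since $\mu$ has at most $s$ nonzero coefficients,

$$
\|a'\mu\|\ge\tfrac12\|\mu\|_\infty\ge\frac{\|\mu\|}{2s},\qquad \|a\mu\|\ge\frac{\|\mu\|}2 .
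$$

Equality holds in the first chain for $\mu=1+z+\dots+z^{s-1}$. Hence

$$
\gamma_s=\frac{s}{2s+1},\qquad\gamma=\frac12=\Big(1+\frac1{2s}\Big)\gamma_s .
$$

The factor in (2) therefore cannot be replaced by $1+o(1/s)$.

The window $s=1$, which decides exact equivalence, reports a gap of $1/3$. At tolerance $\varepsilon=0.499$, the pair passes the test $\gamma_s\le\varepsilon$ for every $s\le249$ and first fails at $s=250$. The full gap is attained by the constant trajectory $r=(1,1/2)$ of $\Sigma_a$, because the second output of every bounded trajectory of $\Sigma_{a'}$ has zero mean.

## VI. CONCLUSION

For stable systems, the finite test for output behavior equivalence extends to peak-norm tolerances with a factor $1+O(1/s)$, and this rate is sharp. No computable window removes the factor, even for minimal FIR systems with one fault and no zeros. A terminating test that covers this class must therefore leave a margin between the pairs it is guaranteed to accept and those it is guaranteed to reject. The order $10^{14}$ comes from unoptimized interleavings, and we do not know the smallest order at which the problem is undecidable. Our proof relies on the duality between $\ell_1$ and $\ell_\infty$ and gives no lower bound for other signal norms.

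## APPENDIX

The following consequences of known results are included for completeness. The encoding of words by matrices is due to Paterson [16].

**Lemma 5.** *(i) The zero product problem is undecidable. (ii) It is NP-hard on a family of instances in which every solvable instance has a solution of length at most linear in its bit length.*

*Proof.* Neary [17] proved that Post's correspondence problem is undecidable for five pairs of words $(w_i,w_i')$. The problem asks whether $w_{i_1}\cdots w_{i_L}=w'_{i_1}\cdots w'_{i_L}$ for some sequence with $L\ge1$. Recode the alphabet as $\{1,2\}$, and let $[w]$ be the value of $w$ in base three, which determines $w$. Define

$$
M_iy=\big(3^{|w_i|}y_1+[w_i]y_3,\ \ 3^{|w_i'|}y_2+[w_i']y_3,\ \ y_3,\ \ 0\big)^{\mathrm T},
$$

with $b=(0,0,1,1)^{\mathrm T}$ and $c=(1,-1,0,1)^{\mathrm T}$. The empty product gives $c^{\mathrm T}b=1$. Every other product gives the difference between the values of the two concatenations. This proves (i).

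Given positive integers $c_1,c_2,c_3$ in binary, it is NP-complete to decide whether $c_1y_1^2+c_2y_2=c_3$ has a solution in positive integers [18], [19, Problem AN8]. Appending a binary digit to $y_1$ or to $y_2$ acts on $(y_1^2,y_1,y_2,1)^{\mathrm T}$ by an integer matrix. Use these four matrices and the identity, with $b=(1,1,1,1)^{\mathrm T}$ and $c=(c_1,0,c_2,-c_3)^{\mathrm T}$. The products reach exactly the pairs of positive integers. Any solution has $y_1,y_2\le c_3$ and is reached in at most $2\log_2c_3$ steps, which proves (ii). ∎

## REFERENCES

[1] G. A. Gleizer, "Output behavior equivalence and simultaneous subspace identification of systems and faults," arXiv:2505.13294, 2025.

[2] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Autom. Control*, vol. 36, pp. 259–294, 1991.

[3] A. K. El-Sakkary, "The gap metric: Robustness of stabilization of feedback systems," *IEEE Trans. Autom. Control*, vol. 30, pp. 240–247, 1985.

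[4] T. T. Georgiou, "On the computation of the gap metric," *Syst. Control Lett.*, vol. 11, pp. 253–257, 1988.

[5] T. T. Georgiou and M. C. Smith, "Robustness analysis of nonlinear feedback systems: An input-output approach," *IEEE Trans. Autom. Control*, vol. 42, pp. 1200–1221, 1997.

[6] A. Padoan, J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "Behavioral uncertainty quantification for data-driven control," in *Proc. 61st IEEE Conf. Decision and Control*, pp. 4726–4731, 2022.

[7] A. Padoan and J. Coulson, "Distances between finite-horizon linear behaviors," arXiv:2503.22849, 2025.

[8] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, vol. 52, pp. 782–798, 2007.

[9] A. Kulmburg and M. Althoff, "On the co-NP-completeness of the zonotope containment problem," *Eur. J. Control*, vol. 62, pp. 84–91, 2021.

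[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019.

[11] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, pp. 135–140, 2000.

[12] S. Kiefer, "On computing the total variation distance of hidden Markov models," in *Proc. ICALP*, 2018.

[13] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, pp. 493–520, 1975.

[14] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[15] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[16] M. S. Paterson, "Unsolvability in $3\times3$ matrices," *Stud. Appl. Math.*, vol. 49, pp. 105–107, 1970.

[17] T. Neary, "Undecidability in binary tag systems and the Post correspondence problem for five pairs of words," in *Proc. STACS*, pp. 649–661, 2015.

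[18] K. L. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. Syst. Sci.*, vol. 16, pp. 168–184, 1978.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
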